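# Branch-and-Cut Can Require Exponentially Many Bits of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for mixed-integer linear programs (MILPs) store cutting planes with limited precision, and weaken their right-hand sides to keep them valid. Cheng and Basu showed that weakening a fixed set of root cuts can enlarge the subsequent branch-and-bound tree exponentially. We ask whether a solver that is free to choose other cuts and disjunctions can always recover, and show that it cannot. We construct sparse MILPs with $n$ binary variables and bounded integer data whose integrality gap is closed at the root by $O(n)$ exact lift-and-project cuts. If every cut is weakened by as little as $2^{-2^{\Omega(\sqrt n)}}$, then every branch-and-cut proof that closes any part of the gap has size $2^{\Omega(\sqrt n)}$, even with arbitrary disjunctions. With or without weakening, every such proof has exponential encoding length. Thus the theorem of Cook, Coullard and Turán, that short cutting-plane proofs can be written with few bits, has no mixed-integer analogue. Continuous variables are essential: for bounded pure integer programs, we show that polynomial precision always suffices for split cuts.

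## 1 Introduction

The complexity of branch-and-cut (B&C) is usually measured by counting nodes and cutting planes [4]. This count treats a cut as one object, however many digits its coefficients have. Implementations cannot do so. They round coefficients, and numerically safe implementations raise the right-hand side so that rounding removes no feasible point [11]. Even exact rational solvers weaken cuts in order to limit their encoding length [16]. The count is a faithful model of these solvers only if enough precision makes the weakening harmless.

### 1.1 Perturbed cuts in branch-and-cut

In their study of learning for B&C, Cheng and Basu [8] exhibit two root cut sets whose right-hand sides differ arbitrarily little, and whose smallest branch-and-bound trees have $1$ and $2^{\Omega(n)}$ nodes. They point out the connection with safe rounding. Their separation fixes the cuts in advance and requires the exact optimal bound. It disappears if the solver may add another round of cuts, or may stop at a small positive gap.

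Classical results suggest that some repair of this kind should always exist. Chvátal–Gomory proofs can be rewritten with polynomially many bits [10], and so can proofs that branch on general splits [12]. This raises the following question:

*If exact cuts solve an instance in few steps, can a solver with polynomially many bits of precision do nearly as well, given the best possible choice of cuts and disjunctions?*

For mixed-integer programs the answer is no. Exponentially many bits can be necessary, although all numbers in the instance are bounded by an absolute constant. The lower bound concerns the smallest proof, so it applies to every branching rule, cut generator and cut selector in the model, learned or not.

### 1.2 Our contributions

We measure precision in two ways: by the margin added to each right-hand side, and by the number of bits used to store each cut. Table 1 summarizes the results.

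**Table 1.** Cost of limited precision. Here $n$ is the number of integer variables.

| | Right-hand side margins | Encoding length |
|---|---|---|
| **Mixed-integer** | Theorem 3.1: a doubly exponentially small margin raises the size from $O(n)$ to $2^{\Omega(\sqrt n)}$. | Theorem 3.2: $O(n)$ cuts suffice, but every proof has $2^{\Omega(\sqrt n)}$ bits. |
| **Pure integer, split cuts** | Theorem 4.1: a margin of $2^{-\mathrm{poly}}$ costs a factor $O(n^2)$. | Theorem 4.1: polynomially many bits per cut suffice. |

The construction has a parameter that determines the required precision up to a polynomial factor. For every polynomial bound on the precision, it gives instances that have exact proofs of polynomial encoding length, but on which a solver with that precision needs size $2^{\Omega(n/\log n)}$ (Corollary 3.3). Complete enumeration has size $2^{n+1}-1$.

Both lower bounds follow from a sensitivity result (Theorem 3.4). Raising two right-hand sides of the instance by a doubly exponentially small amount leaves its mixed-integer feasible set unchanged, but makes every proof exponentially large, even with exact real arithmetic.

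**Organization.** Section 1.3 reviews related work and Section 2 defines the model. Sections 3 and 4 state the mixed-integer and pure integer results. All proofs are in Section 5, and Section 6 discusses consequences and limitations.

### 1.3 Related work

**Length and bit size.** Cook, Coullard and Turán [10] showed that a Chvátal–Gomory refutation can be replaced by one of the same length whose bit size is polynomial in that length and the input size. Dadush and Tiwari [12] obtained polynomial bit size for general branching proofs, using the Diophantine approximation technique of Frank and Tardos [17]. Our pure integer theorem adapts this technique to split cuts. Bhardwaj and Narayanan [7] reach the integer hull in polynomially many rounds of split cuts of polynomial encoding length, without limiting the number of cuts in a round. De Rezende et al. [15] separate logarithmic from polynomial bit size for cutting planes when length and space are bounded together. Our separation occurs beyond every polynomial bit size and needs no space bound.

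The closest analogue that we know is for sum-of-squares proofs. There O'Donnell [21] and Hakoniemi [20] force exponentially many bits by repeated squaring, which is written into the input as quadratic constraints. Our constraints are linear, so the squaring has to be carried out by the proof.

**Lower bounds for branch-and-cut.** Dash [13, 14] proved exponential lower bounds for lift-and-project and split cuts. Gläser and Pfetsch [18] proved such bounds for general branching on compact instances. These arguments use interpolation and hold at every precision, so they do not distinguish exact cuts from rounded ones. We give a direct argument that exploits linearity in the continuous variables.

**Techniques from proof complexity.** We borrow expanders and closures from width lower bounds [1, 6], and the reuse of variables through an expander from Razborov [22]. Selector variables appear in hardness amplification [5], and our union bound is in the spirit of Haken's bottleneck counting [19].

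## 2 Preliminaries

### 2.1 Branch-and-Cut Proofs

An instance is
$$\max\{c^\top z:\ z=(x,y)\in P,\ x\in\mathbb Z^n,\ y\in\mathbb R^m\},\qquad P=\{z: Az\le b\},$$
and $d=n+m$ is its dimension. A *disjunction* is a finite list of polyhedra $D_1,\dots,D_q\subseteq\mathbb R^n$, called *terms*, that covers all integer vectors $x$ within the variable bounds. For $Q\subseteq\mathbb R^d$ we write $Q\cap D_i$ for $\{(x,y)\in Q:x\in D_i\}$.

The following definition is essentially that of [4].

**Definition 2.1 (Proof).** A *proof for the target $\gamma$* is a finite rooted tree in which each node carries a relaxation $Q$. The root carries $P$, and each node has one of three types.

1. A *branching node* chooses a disjunction and has children $Q\cap D_1,\dots,Q\cap D_q$.
2. A *cutting node* chooses a disjunction and an inequality $\alpha^\top z\le\beta$ valid on every $Q\cap D_i$. Its only child is $Q$ with this cut added.
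3. A *leaf* satisfies $Q\cap\{z:c^\top z\ge\gamma\}=\emptyset$.

The *size* of the proof is one plus the total number of terms used at its internal nodes.

Without cuts, the size is the number of nodes. A *split* is a disjunction $\pi^\top x\le\pi_0$ or $\pi^\top x\ge\pi_0+1$ with $(\pi,\pi_0)$ integral, and the resulting cuts are *split cuts*. They include Gomory mixed-integer and mixed-integer rounding cuts [9]. A *lift-and-project cut* [3] uses the split $x_j\le0$ or $x_j\ge1$ on a binary variable.

### 2.2 Measures of Precision

**Definition 2.2 (Safe cuts).** A cut $\alpha^\top z\le\beta$ is *$\varepsilon$-safe* if $\alpha^\top z\le\beta-\varepsilon\|\alpha\|_\infty$ is valid on every $Q\cap D_i$. A proof is $\varepsilon$-safe if all its cuts are.

Thus an $\varepsilon$-safe cut is an exact cut that is scaled to have largest coefficient $1$ and then weakened by $\varepsilon$. Its coefficients may be arbitrary reals. The original constraints, the disjunctions and the LP solves remain exact.

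An inequality has *height at most $H$* if its coefficients and right-hand side are integers of absolute value at most $H$. The *encoding length* of a proof with rational cuts is its size plus the total binary encoding length of its cuts. The descriptions of the disjunctions are not charged.

**Standing assumptions.** The system $Az\le b$ contains a lower and an upper bound on every variable. Cuts need not separate a current LP optimum. Logarithms are to base $2$, and $[W]=\{1,\dots,W\}$.

## 3 Mixed-Integer Programs

All results in this section concern one family of instances and one pair of absolute constants $c_0>0$ and $W_0$.

### 3.1 Exponential Gap from Limited Precision

**Theorem 3.1 (Precision threshold).** For all integers $W\ge W_0$ and $1\le k\le W$, there is a MILP $I_{k,W}$ with $n=(k+1)W$ binary variables, $O(n)$ continuous variables and $O(n)$ constraints. Each constraint has $O(1)$ nonzeros and height $O(1)$. The optimal value is $0$, the LP value is $1$, and the following hold.

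1. A sequence of $O(n)$ lift-and-project cuts at the root, each of height $2^{O(2^k)}$, reduces the LP value to $0$.
2. For every integer $p$ with $1\le p\le 2^k/n^3$, every $2^{-p}$-safe proof for the target $1$ has size at least $2^{c_0W}$.
3. For every $p\ge 2^kn^3$, there is a $2^{-p}$-safe proof for the target $1$ of size $O(n)$.

A proof for the target $1$ only has to improve the root bound by some positive amount. Item 2 therefore holds for every absolute optimality tolerance smaller than the whole integrality gap.

The next theorem covers a solver that adds no margin and simply stores its cuts in binary.

**Theorem 3.2 (Few cuts do not imply few bits).** Suppose that a proof for $I_{k,W}$ and the target $1$ has size $S$, and that its cuts have height at most $2^B$, where $B\ge1$. Then $S\ge2^{c_0W}$ or $SB\ge 2^k/n^3$.

**Corollary 3.3.** The following hold for the target $1$.

1. There are a constant $c_1>0$ and an infinite family of MILPs solved at the root by $O(n)$ lift-and-project cuts, on which every $2^{-2^{c_1\sqrt n}}$-safe proof has size $2^{\Omega(\sqrt n)}$. On the same family, every proof with rational cuts has encoding length $2^{\Omega(\sqrt n)}$.
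2. For every fixed $a\in\mathbb N$, there is an infinite family solved at the root by $O(n)$ lift-and-project cuts of polynomial encoding length, on which every $2^{-n^a}$-safe proof has size $2^{\Omega(n/\log n)}$.

### 3.2 Sensitivity to the Right-Hand Side

Both lower bounds are obtained by turning a low-precision proof into a proof for a slightly relaxed instance.

**Theorem 3.4 (Exponential gap from two right-hand sides).** There are two constraints of $I_{k,W}$ with the following property. Let $I^\eta_{k,W}$ be obtained by raising their right-hand sides by $\eta\ge2^{-2^k-W}$. Then every proof for $I^\eta_{k,W}$ and the target $1$ has size at least $2^{c_0W}$. If $2^k>5n$, the two instances have the same mixed-integer feasible set.

Section 5.2 contains the construction and the proofs. The construction starts from a layered linear system with two variables $u,v$ in each cell. Its equations give $v=u/2$ in the bottom layer, and a constant number of them turn the relation $v=\delta u$ in one layer into $v=\delta^2u$ in the next. This yields a short derivation that uses only sparse inequalities, but it reaches the coefficient $2^{-2^k}$.

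Gaussian elimination could avoid such numbers by using dense equations. To exclude this, we make two copies of each cell and let a binary variable select the copy that matters. Under a random selection, all but a few coefficients of any given inequality are dominated by a coefficient on an unselected copy. The inequality then behaves as if it were sparse. Finally, expansion between the layers shows that sparse reasoning makes no progress on the relaxed instance.

## 4 Pure Integer Programs

Without continuous variables, the errors in split cuts can be removed by rounding before they accumulate.

**Theorem 4.1 (Polynomial precision suffices).** Let $m=0$ and $H\ge2$. Consider a proof that branches on splits and uses split cuts with arbitrary real coefficients. Suppose that the rows of $P$, the inequality $c^\top x\ge\gamma$ and the branching inequalities have height at most $H$. Then there is a proof for the same target with the same branchings, in which each cut is replaced by $O(n^2)$ split cuts. For some $p=\mathrm{poly}(n,\log H)$, all the new cuts are $2^{-p}$-safe and have encoding length at most $p$.

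The precision $p$ does not depend on the size of the proof. If $c$ is integral, then a proof for the target $\mathrm{OPT}+1$ certifies optimality. Section 5.3 proves the theorem.

## 5 Proofs of the Main Results

### 5.1 Two Sensitivity Lemmas

We use a standard quantitative form of Farkas' lemma. Put $\kappa(H)=((d+1)H)^{d+1}$.

**Lemma 5.1.** Let $Az\le b$ be a possibly infeasible system that bounds every variable from both sides, and let $\alpha^\top z\le\beta$ hold for all its solutions.

1. There are a set $J$ of at most $d+1$ rows and numbers $\lambda_i,\mu\ge0$ with
$$\alpha^\top z-\beta=\sum_{i\in J}\lambda_i(A_iz-b_i)-\mu\quad\text{for all }z.$$
2. If all these inequalities have height at most $H$, then for every $\xi\ge0$, the system $Az\le b+\xi\mathbf 1$ implies $\alpha^\top z\le\beta+\kappa(H)\xi$.

*Proof.* The vector $(\alpha,\beta)$ lies in the cone generated by the vectors $(A_i,b_i)$ and $(0,1)$. For a feasible system this is Farkas' lemma. For an infeasible system the cone contains $(0,\pm1)$, and the variable bounds then make it the whole space. By Carathéodory's theorem we may use linearly independent generators, which gives item 1. By Cramer's rule, each multiplier in item 2 is then at most $(d+1)!\,H^{d+1}$. Hence $\sum_i\lambda_i\le\kappa(H)$. ∎

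Taking the inequality $0\le-1$ in item 2 shows that an infeasible system stays infeasible when $\kappa(H)\xi<1$.

**Lemma 5.2.** Consider a proof with at most $s$ cuts on each path. Suppose that the rows of $P$, the rows of the terms, the cuts and the inequality $c^\top z\ge\gamma$ all have height at most $H$. Put $\kappa=\kappa(H)$ and $\xi=(2\kappa)^{-s-1}$. Relax each row of $P$ by at most $\xi$, and relax the $j$-th cut on each path by $(2\kappa)^j\xi$. The result is a $(\xi/H)$-safe proof for the relaxed instance. The safety claim also holds for a sequence of cuts that does not end in a leaf.

*Proof.* Every row preceding the $j$-th cut is relaxed by at most $(2\kappa)^{j-1}\xi$. By Lemma 5.1, the original cut is violated on each relaxed term by at most $\frac12(2\kappa)^j\xi$. The relaxed cut therefore has slack at least $\xi\ge(\xi/H)\|\alpha\|_\infty$. Leaves remain leaves because $\kappa(2\kappa)^s\xi<1$. ∎

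### 5.2 Proofs for Mixed-Integer Programs

Throughout this subsection $W$ is sufficiently large, and $\rho=2^{-29}$. We make no attempt to optimize constants.

#### 5.2.1 Setup and the Instance Family

**Lemma 5.3.** There are $16$-element sets $\Gamma_1,\dots,\Gamma_{2W}\subseteq[W]$ such that, for any $s\le\rho W$ of them, at least $12s$ elements belong to exactly one of those $s$ sets.

*Proof.* Choose the sets independently and uniformly. Fix $s$ indices and reveal the $16s$ elements of their sets one at a time. Each repeats an earlier element with conditional probability at most $16s/W$. The probability that some choice of $s$ indices produces at least $2s$ repeats is therefore at most
$$\binom{2W}{s}2^{16s}\left(\frac{16s}{W}\right)^{2s}\le\left(\frac{2^{25}e\,s}{W}\right)^s\le\left(\frac e{16}\right)^s.$$
These bounds sum to less than $1$ over $s\ge1$. Each repeat accounts for at most two of the $16s$ incidences, so at least $12s$ elements occur exactly once. ∎

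Let $V=\{0,\dots,k\}\times[W]$ be the set of *cells*, so that $|V|=n$. The cell $(j,i)$ has *level* $j$, and $o=(k,1)$ is the *top cell*. For $g=(j+1,i)$, put
$$L_g=\{j\}\times\Gamma_i,\qquad R_g=\{j\}\times\Gamma_{W+i}.$$
For $T\subseteq V$ write $u(T)=\sum_{h\in T}u_h$. The *base system* has variables $u_g,v_g$ for $g\in V$ and one more variable $t_W$. Its constraints are
$$2v_g=u_g\qquad\text{for $g$ of level }0,\tag{1}$$
$$u_g=u(L_g),\quad v(L_g)=u(R_g),\quad v_g=v(R_g)\qquad\text{for $g$ of positive level},\tag{2}$$
$$t_W\le u_o,\qquad v_o\le0.\tag{3}$$
Write these constraints as inequalities $f\le0$, with two inequalities for each equation. Let $V(f)$ be the set of cells occurring in $f$. Then $|V(f)|\le32$, and the absolute values of the coefficients of $f$ sum to at most $32$.

**Definition 5.4 (The instance family).** For each cell $g$, the instance $I_{k,W}$ has a binary variable $x_g$ and two *copies* $(u_g^0,v_g^0),(u_g^1,v_g^1)\in[-1,1]^2$. It also has variables $t_0,\dots,t_W\in[-1,1]$.

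For $T\subseteq V$ and $a\in\{0,1\}^T$, define the affine function
$$\Delta_a(x)=\sum_{g\in T:\,a_g=0}x_g+\sum_{g\in T:\,a_g=1}(1-x_g).$$
If $V(f)\subseteq T$, let $f^a$ be obtained from $f$ by replacing each pair $(u_g,v_g)$ by its copy with index $a_g$. The instance maximizes $t_0$ subject to $t_{i-1}=2t_i$ for $i\in[W]$ and
$$f^a\le32\,\Delta_a(x)\qquad\text{for every base inequality $f\le0$ and every }a\in\{0,1\}^{V(f)}.\tag{4}$$
The instance $I^\eta_{k,W}$ adds $\eta$ to the right-hand sides of the two rows (4) that come from $v_o\le0$.

For binary $x$, call the copy of $g$ with index $x_g$ *selected* and the other copy *idle*. A row (4) is implied by the variable bounds unless $a$ agrees with $x$. Thus (4) says that the selected copies satisfy the base system.

The bounds on dimension, sparsity and height in Theorem 3.1 are immediate. The zero vector is feasible. The LP value is $1$, attained by $x_g=1/2$, $t_i=2^{-i}$ and all copies equal to $0$. That the optimal value is $0$ follows from the cuts constructed next.

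#### 5.2.2 Proof of Theorem 3.1, Items 1 and 3

Put $\delta_j=2^{-2^j}$, so that $\delta_{j+1}=\delta_j^2$. Put $\lambda_0=32$ and $\lambda_{j+1}=2\lambda_j+96$. Level by level, we make the following inequalities valid for every cell $g$ of level $j$ and every $a\in\{0,1\}^{\{g\}}$:
$$\pm(v_g-\delta_ju_g)^a\le\lambda_j\Delta_a(x).\tag{5}$$
At level $0$ they follow from (1) and (4).

Let $g$ have level $j+1$. Write $\delta=\delta_j$, and write $\sigma_h=v_h-\delta u_h$ for cells $h$ of level $j$. We have the identity
$$
\begin{aligned}
v_g-\delta^2u_g={}&\bigl(v_g-v(R_g)\bigr)+\delta\bigl(u(R_g)-v(L_g)\bigr)+\delta^2\bigl(u(L_g)-u_g\bigr)\\
&+\sigma(R_g)+\delta\,\sigma(L_g).
\end{aligned}\tag{6}
$$
Let $T=\{g\}\cup L_g\cup R_g$ and $a\in\{0,1\}^T$, and evaluate (6) on the copies specified by $a$. On the current relaxation, each of the first three summands has absolute value at most $32\Delta_a(x)$, by (4). Each of the last two has absolute value at most $\lambda_j\Delta_a(x)$, by (5). Hence
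$$\pm(v_g-\delta_{j+1}u_g)^a\le\lambda_{j+1}\Delta_a(x)\qquad\text{for all }a\in\{0,1\}^T.\tag{7}$$

Now take $h\in T\setminus\{g\}$. Each inequality (7) for the set $T\setminus\{h\}$ is valid when $x_h=0$ and when $x_h=1$, because in either case it coincides with an inequality (7) for $T$. It is therefore a lift-and-project cut. We add all these cuts and repeat until only $g$ remains. This gives (5) for $g$ using fewer than $2^{34}$ cuts.

Finally, for each $b\in\{0,1\}$, the equation $x_o=b$ together with (4) and (5) implies
$$\delta_kt_W\le\delta_ku_o^b=v_o^b\le0.$$
So $t_0\le0$ is a lift-and-project cut. There are $O(n)$ cuts in all. Since $\lambda_k=O(2^k)$, their heights are $2^{O(2^k)}$ after clearing denominators. This proves item 1.

For item 3, apply Lemma 5.2 to these cuts with $s=O(n)$ and $H=2^{O(2^k)}$, leaving $P$ unchanged. The resulting margin satisfies
$$\log(H/\xi)=O\bigl(n^2(2^k+\log n)\bigr)\le2^kn^3.\qquad∎$$

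#### 5.2.3 Local Solutions of the Base System

Suppose that $v_g=\delta_ju_g$ for every level $j$ and every cell $g$ of that level. Then (1) holds. For a cell $g$ of level $j+1$, the three equations (2) follow from the two equations
$$u(L_g)=u_g,\qquad u(R_g)=\delta_ju_g.\tag{8}$$
We show that (8) and $u_o=1$ look consistent on small sets of cells, whether or not they have a global solution. Put $r=\lfloor\rho W/2\rfloor$, and call $T\subseteq V$ *small* if $o\in T$ and $|T|\le r$.

**Lemma 5.5.** There are nonempty compact sets $K(T)\subseteq[-1,1]^T$, one for each small $T$, with the following properties.

1. If $T\subseteq T'$ are small, then $K(T)$ is the coordinate projection of $K(T')$.
2. Every $u\in K(T)$ has $u_o=1$ and satisfies each equation (8) whose cells all lie in $T$.

*Proof.* Each equation (8) has $16$ *inputs* on its left and one *output* on its right. Fix a small set $T$. Given a set $E$ of equations, call an input of one of them *private* if it lies outside $T$ and occurs in no other equation of $E$. Call $E$ *stuck* if $|E|\le2r$ and every equation of $E$ has at most $8$ private inputs.

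Let $E$ be stuck. Applying Lemma 5.3 to each level shows that at least $12|E|$ cells are inputs of exactly one equation of $E$. At most $|E|$ of these cells are outputs of equations of $E$, and at most $|T|$ lie in $T$. The rest are private. Hence $11|E|-|T|\le8|E|$, that is,
$$|E|\le|T|/3.\tag{9}$$
The union of two stuck sets therefore has size at most $2r$. Enlarging $E$ creates no new private inputs for an equation already in $E$, so this union is stuck. Consequently there is a stuck set $\mathrm{cl}(T)$ containing all the others. A set that is stuck for $T$ is also stuck for any small $T'\supseteq T$, so $\mathrm{cl}(T)\subseteq\mathrm{cl}(T')$.

Define $K(T)$ as the projection onto $T$ of
$$\{u\in[-1,1]^V:\ u_o=1,\ u\text{ satisfies }\mathrm{cl}(T)\}.$$
A single equation whose cells lie in $T$ forms a stuck set, which proves item 2.

We claim that if $E\supseteq\mathrm{cl}(T)$ and $|E|\le2r$, then every point of $K(T)$ extends to a solution of $E$ in $[-1,1]^V$. We use induction on $|E|$. The case $E=\mathrm{cl}(T)$ is the definition.

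Otherwise $E$ is not stuck, so one of its equations has at least $9$ private inputs. That equation is not in $\mathrm{cl}(T)$. Remove it and solve the remaining equations by induction. The output and the nonprivate inputs of the removed equation contribute at most $8$ in absolute value. We can therefore satisfy it by resetting its private inputs within $[-1,1]$. This affects neither $T$ nor any other equation of $E$, and the claim follows.

Taking $E=\mathrm{cl}(T')$ shows that every point of $K(T)$ extends to a point of $K(T')$. The reverse inclusion in item 1 follows from $\mathrm{cl}(T)\subseteq\mathrm{cl}(T')$. Finally, (9) gives $\mathrm{cl}(\{o\})=\emptyset$. Thus $K(\{o\})$ is nonempty, and by item 1 so is every $K(T)$. ∎

#### 5.2.4 Proof of Theorem 3.4

Put $\tau=2^{-W}$ and $w=\lfloor r/3\rfloor$. By assumption, $\eta\ge\tau\delta_k$. Consider a proof of size $S$ for $I^\eta_{k,W}$ and the target $1$. Write each inequality as $\ell\le0$, where $\ell$ is an affine function.

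**Breaking the proof into additions.** Apply Lemma 5.1(1) to every cut and every term $D_i$ of its disjunction. This expresses the cut as a nonnegative combination of the constant $-1$ and at most $d+1$ rows of $Q\cap D_i$. At every leaf, express the constant function $1$ in the same way, using rows of $Q$ and the function $1-t_0$. Starting from the zero function, break each combination into *additions*
$$\ell=\ell'+\lambda\ell'',\qquad\lambda\ge0.$$
A *test* is either one of these additions or a row of $I^\eta_{k,W}$. Each test involves at most three functions, and the number of tests is $N=O(nS)$. We show that
$$N\ge\min\{2^w/3,\ 2^W/(6n)\}.\tag{10}$$
Since $w=\Omega(W)$ and $n\le2W^2$, this gives $S\ge2^{c_0W}$. Suppose that (10) fails.

**Choosing the binary variables.** Choose $\bar x\in\{0,1\}^V$ uniformly at random. For a function $\ell$, let $\theta(\ell)$ be the largest absolute value of its coefficients on the variables of the idle copies. Its *head* $T(\ell)$ consists of $o$ and all cells in which some continuous variable has a coefficient of absolute value greater than $\theta(\ell)$. We claim that
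$$\Pr\bigl[\,|T(\ell)|>w\,\bigr]\le2^{-w}.$$

Rank the cells by the largest absolute coefficient of $\ell$ on their four continuous variables. In each of the first $w$ cells, mark one variable attaining this maximum. These choices do not depend on $\bar x$. With probability $1-2^{-w}$, some marked variable is idle. In that event only the first $w-1$ cells can have a coefficient exceeding $\theta(\ell)$, which proves the claim.

Since $3N2^{-w}<1$, we can fix $\bar x$ so that every function in every test has a head of size at most $w$.

**Truncating to the head.** For $u\in[-1,1]^V$ and $\omega\in[-1,1]^{2n}$, define a point $z(u,\omega)$ as follows:

- $x=\bar x$ and $t_i=2^{-i}$ for all $i$;
- the idle copies take the values $\omega$;
- the selected copy of a cell $g$ of level $j$ is $(\tau u_g,\ \tau\delta_ju_g)$.

If $u$ is given only on a subset of $V$, we extend it by zero. Write $\ell(u,\omega)=\ell(z(u,\omega))$, and define the truncation
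$$\tilde\ell(u,\omega)=\ell\bigl(u|_{T(\ell)},\,\omega\bigr).$$
Outside the head, all coefficients on copies are at most $\theta(\ell)$ in absolute value. Therefore
$$|\ell(u,\omega)-\tilde\ell(u,\omega)|\le2n\tau\,\theta(\ell).\tag{11}$$

For each function $\ell$ occurring in a test, choose $u^\ell\in K(T(\ell))$ that maximizes $\tilde\ell(\cdot,\omega)$. Because $\ell$ is affine, one choice works for all $\omega$. Using Lemma 5.5(1), assign a *witness* to each test.

- For an addition $\ell=\ell'+\lambda\ell''$, extend $u^\ell$ to a point of $K(T(\ell)\cup T(\ell')\cup T(\ell''))$.
- For a row $\ell$ that comes from (2) for the cell $g$, extend $u^\ell$ to a point of $K(T(\ell)\cup\{g\}\cup L_g\cup R_g)$.
- For any other row $\ell$ of the instance, take $u^\ell$.

These sets of cells are small, since $3w\le r$ and $w+33\le r$. No witness depends on $\omega$.

**Choosing the idle copies.** Choose $\omega$ uniformly from $[-1,1]^{2n}$. Fix a test, its witness $u$, and one of its functions $\ell$. We bound the probability that the equivalence
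$$\ell(u,\omega)\le0\iff\tilde\ell(u,\omega)\le0\tag{12}$$
fails.

If $\theta(\ell)=0$, it never fails, by (11). Otherwise failure requires $|\tilde\ell(u,\omega)|\le2n\tau\theta(\ell)$. Some idle variable has coefficient $\pm\theta(\ell)$. Given the other coordinates of $\omega$, failure confines this variable to an interval of length $4n\tau$. The probability of failure is thus at most $2n\tau$.

Since $6n\tau N<1$, we can fix $\omega$ so that (12) holds for every function of every test at the witness of that test.

**Propagating through the proof.** Call $\ell$ *good* if $\tilde\ell(u^\ell,\omega)\le0$. Equivalently, $\tilde\ell(u,\omega)\le0$ for all $u\in K(T(\ell))$. We establish three facts.

*(i) Every row of the instance is good.* By (12), it suffices to check that the row holds at $z(u,\omega)$, where $u$ is its witness. This is clear for the variable bounds, the equations $t_{i-1}=2t_i$, and the rows (4) in which $a$ disagrees with $\bar x$. The remaining rows are base constraints on selected copies. Those from (1) hold because $\delta_0=1/2$. Those from (2) hold because the witness satisfies (8) for $g$, by Lemma 5.5(2). For (3), the selected copy of $o$ is $(\tau,\tau\delta_k)$, and we have $t_W=\tau$ and $\tau\delta_k\le\eta$. This is the only place where the perturbation is used.

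*(ii) In an addition $\ell=\ell'+\lambda\ell''$, if $\ell'$ and $\ell''$ are good, then so is $\ell$.* Let $u$ be the witness. Its restrictions to $T(\ell')$ and $T(\ell'')$ lie in $K(T(\ell'))$ and $K(T(\ell''))$. Hence $\tilde\ell'(u,\omega)\le0$ and $\tilde\ell''(u,\omega)\le0$. By (12), both $\ell'(u,\omega)$ and $\ell''(u,\omega)$ are nonpositive, and therefore so is $\ell(u,\omega)$. Applying (12) again gives $\tilde\ell(u,\omega)\le0$. Since $u$ extends $u^\ell$, the function $\ell$ is good.

*(iii) A function of $x$ and $t$ alone is good exactly when it is nonpositive at $x=\bar x$, $t_i=2^{-i}$.* This is immediate from the definition. In particular, $0$, $-1$ and $1-t_0$ are good, and the constant $1$ is not.

Now descend from the root, choosing at each internal node a term that contains $\bar x$. The rows of the chosen terms are good by (iii). By (i), (ii) and induction along the path, every cut on the path is good. At the leaf, the same reasoning shows that the constant $1$ is good. This contradiction proves (10).

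**The feasible set.** By (6) and induction on the level, every solution of (1)–(2) satisfies $v_o=\delta_ku_o$. Suppose that some solution has $u_o\ne0$. Then the system consisting of (1), (2) and $u_o=1$ is solvable. It has $2n$ unknowns and integer rows of Euclidean norm at most $\sqrt{32}$. By Cramer's rule and Hadamard's inequality, it has a rational solution with denominators at most $2^{5n}$. Since $v_o=2^{-2^k}$, this forces $2^k\le5n$.

Hence, if $2^k>5n$, the selected copy of $o$ is $(0,0)$ at every mixed-integer feasible point of $I^\eta_{k,W}$. Every such point is feasible for $I_{k,W}$. ∎

#### 5.2.5 Proofs of Theorem 3.1, Item 2, Theorem 3.2 and Corollary 3.3

In any proof for $I_{k,W}$, we may replace each term $D$ by $\mathrm{conv}(D\cap\{0,1\}^n)$. This only shrinks the sets involved, so it preserves validity, safety and size. By Cramer's rule, every $0/1$ polytope in $\mathbb R^n$ has a description of height at most $n!$. We assume from now on that all terms are described in this way.

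*Proof of Theorem 3.1, item 2.* Consider a $2^{-p}$-safe proof. All its relaxations lie in the cube $[-1,1]^d$. Put $Z=(d+2)2^p$, and scale each cut with $\alpha\neq0$ so that $\|\alpha\|_\infty=Z$. Safety then says that $\alpha^\top z\le\beta-d-2$ on each $Q\cap D_i$.

Round $\alpha$ to a nearest integer vector $\alpha'$, and put $\beta'=\lfloor\beta-d/2\rfloor$. On the cube we have $|(\alpha-\alpha')^\top z|\le d/2$. Consequently:

- on the cube, $\alpha'^\top z\le\beta'$ implies the original cut;
- $\alpha'^\top z\le\beta'-1$ holds on each $Q\cap D_i$.

Both properties persist if we move $\beta'$ to the nearest point of $[-dZ-1,\,dZ+1]$. A cut with $\alpha=0$ is replaced by $0\le1$ if $\beta\ge0$ and by $0\le-1$ otherwise, which gives the same two properties.

Replacing all cuts in this way only shrinks the relaxations. We obtain a proof of the same size in which every cut is valid with slack $1$. All its inequalities, including the inequalities $\alpha'^\top z\le\beta'-1$, have height at most some $H$ with $\log H=O(p+n\log n)$.

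By Lemma 5.1(2), the same cuts and disjunctions form a proof for $I^\eta_{k,W}$ with $\eta=1/(2\kappa(H))$. Since $d=O(n)$,
$$\log(1/\eta)=O\bigl(n(p+n\log n)\bigr)\le n^3p\le2^k.$$
Theorem 3.4 now gives size at least $2^{c_0W}$. ∎

*Proof of Theorem 3.2.* Apply Lemma 5.2 with $s=S$ and $H=\max\{n!,\lceil2^B\rceil\}$. It gives a proof of size $S$ for $I^\eta_{k,W}$, where
$$\log(1/\eta)=(S+1)\log(2\kappa(H))=O\bigl(Sn(B+n\log n)\bigr)\le n^3SB.$$
If $SB<2^k/n^3$, then $\eta\ge2^{-2^k}$, and Theorem 3.4 gives $S\ge2^{c_0W}$. ∎

*Proof of Corollary 3.3.* For item 1 take $k=W$. Then $W=\Theta(\sqrt n)$ and $2^k/n^3=2^{\Omega(\sqrt n)}$, so the first claim follows from Theorem 3.1. A proof of encoding length $\Lambda$ has size at most $\Lambda$, and its cuts have height at most $2^\Lambda$ after clearing denominators. Theorem 3.2 gives $\Lambda\ge2^{c_0W}$ or $\Lambda^2\ge2^k/n^3$.

For item 2 take $k=\lceil(a+4)\log W\rceil$. Then $W=\Theta(n/\log n)$, the number $2^k$ is polynomial in $n$, and $2^k/n^3\ge n^a$ for large $W$. Apply Theorem 3.1. ∎

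### 5.3 Proof of Theorem 4.1

Let $X=[-H,H]^n$, so that $P\subseteq X$. We will define two bounds $H\le H_0\le H_1$ that depend only on $n$ and $H$, and whose logarithms are polynomial in $n$ and $\log H$. The main step is the following.

**Lemma 5.6.** Let $\Sigma$ be a system of height at most $H_0$ that contains the rows of $P$, and let $\ell\le0$ be a split cut for $\Sigma$. Starting from $\Sigma$, one can derive a sequence of $O(n^2)$ split cuts such that the cuts and their splits have height at most $H_1$. Among these cuts are at most $n+1$ of height at most $H_0$ that together imply $\ell\le0$.

*Proof.* **Finding short inequalities that imply the cut.** Following [12, 17], we construct affine subspaces $\mathbb R^n=F_0\supset F_1\supset\dots\supset F_q$. We stop at $F_q$ when $\ell$ is nonpositive everywhere on $X\cap F_q$, or positive everywhere on it.

Suppose that we do not stop at $F_{i-1}$. On $F_{i-1}$, write $\ell$ as a positive multiple of $a^\top x-\beta$, where $a$ is parallel to $F_{i-1}$ and $\|a\|_\infty=1$. Since $\ell$ vanishes somewhere on $X\cap F_{i-1}$, we have $|\beta|\le nH$. Dirichlet's approximation theorem gives an integer $1\le h\le(4nH)^n$ and a vector $\pi\in\mathbb Z^n$ with $\|ha-\pi\|_\infty\le1/(4nH)$. Let $\pi_0$ be an integer nearest to $h\beta$, and put
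$$g_i(x)=\pi^\top x-\pi_0,\qquad F_i=F_{i-1}\cap\{g_i=0\}.$$
Since $a^\top\pi\ge3/4$, the dimension drops by one, so $q\le n$. Moreover, $|g_i-h(a^\top x-\beta)|\le3/4$ on $X$. Hence, on $X\cap F_{i-1}$,
$$\ell\le0\ \Rightarrow\ g_i\le3/4,\qquad g_i\le-1\ \Rightarrow\ \ell\le0.\tag{13}$$

Put $C_i=X\cap F_{i-1}\cap\{g_i\le-1\}$ for $i\in[q]$. Put $C_{q+1}=X\cap F_q\cap\{\ell\le0\}$, which is either $X\cap F_q$ or empty. By (13), $\ell\le0$ is valid on
$$G=\mathrm{conv}(C_1\cup\dots\cup C_{q+1}).$$
The vertices of $G$ have encoding length polynomial in $n$ and $\log H$. Therefore $G$ has a description, including the bounds of $X$, of height at most some $H_0\ge H$ with $\log H_0=\mathrm{poly}(n,\log H)$ [23, Theorem 10.2]. This defines $H_0$, independently of $\Sigma$ and $\ell$. By Lemma 5.1(1), at most $n+1$ rows $f\le0$ of this description imply $\ell\le0$. It remains to derive these rows.

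**Making $\ell\le0$ valid.** Write $\Sigma$ as $Ax\le b$. We use the following description of the split closure; see [2] and [9, Section 5.1]. It is obtained by adding the inequalities
$$\frac{(\mu^+)^\top(b-Ax)}{f_0}+\frac{(\mu^-)^\top(b-Ax)}{1-f_0}\ge1.\tag{14}$$
Here $\mu$ ranges over the vectors supported on linearly independent rows for which $\mu^\top A$ is integral and the fractional part $f_0$ of $\mu^\top b$ is nonzero. The vectors $\mu^+$ and $\mu^-$ are the positive and negative parts of $\mu$. Inequality (14) is a cut for the split $(\mu^\top A,\lfloor\mu^\top b\rfloor)$.

Since $A$ and $b$ are integral, we may subtract from each $\mu_i$ its integer part, rounded toward zero. This preserves $f_0$ and the integrality of $\mu^\top A$, and it can only strengthen (14). So it suffices to use vectors with $\|\mu\|_\infty<1$. Then $\|\mu^\top A\|_\infty\le nH_0$, and Cramer's rule determines $\mu$ from $\mu^\top A$ and its support.

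Thus finitely many cuts of polynomial encoding length define the split closure. By Lemma 5.1(1), adding at most $n+1$ of them makes $\ell\le0$ valid.

**Deriving each row $f\le0$.** Let $M$ be a positive integer of polynomial encoding length that bounds $|f|$ and all $|g_i|$ on $X$. Define affine functions with integer coefficients by
$$\varphi_0=0,\qquad\psi_i=M\varphi_{i-1}+g_i,\qquad\varphi_i=\varphi_{i-1}+\psi_i.$$
Then $F_i=\{\psi_1=\dots=\psi_i=0\}$. Wherever $\psi_1,\dots,\psi_i\le0$, we have $\varphi_i\le\psi_j\le0$ for all $j\le i$. At such points, $\varphi_i\ge0$ implies $x\in F_i$ and $\varphi_i=0$.

We first derive $\psi_i\le0$ for $i=1,\dots,q$ in turn. Consider the split $\varphi_{i-1}\le-1$ or $\varphi_{i-1}\ge0$. On its first side $\psi_i\le0$, by the choice of $M$. On its second side $\psi_i=g_i\le3/4$, by (13). So $\psi_i\le3/4$ is a split cut. The split $\psi_i\le0$ or $\psi_i\ge1$ then yields $\psi_i\le0$.

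Let $\kappa\ge M$ be the constant of Lemma 5.1(2) for a common bound on $M$ and the heights of $X$, $f$, the $\psi_j$ and the $g_j+1$. Put $M_i=\kappa(M+1)^{q-i}$. We derive
$$f+M_i\varphi_i\le0\qquad\text{for }i=q,q-1,\dots,0.\tag{15}$$
For $i=q$, use the split $\varphi_q\le-1$ or $\varphi_q\ge0$. On the first side, (15) holds because $f\le M\le\kappa$. On the second side, $x\in C_{q+1}\subseteq G$ and $\varphi_q=0$.

To pass from $i$ to $i-1$, use the split $g_i\le-1$ or $g_i\ge0$.

- If $g_i\ge0$, then $\varphi_i\ge(M+1)\varphi_{i-1}$, so $f+M_{i-1}\varphi_{i-1}\le f+M_i\varphi_i\le0$.
- If $g_i\le-1$, then $x$ violates the description $C_i=X\cap\{\psi_1=\dots=\psi_{i-1}=0,\ g_i\le-1\}$ by at most $-\varphi_{i-1}$. Since $f\le0$ on $C_i$, Lemma 5.1(2) gives $f\le-\kappa\varphi_{i-1}\le-M_{i-1}\varphi_{i-1}$.

For $i=0$, inequality (15) is $f\le0$. We have used $O(n)$ cuts for each $f$. All cuts and splits have encoding length polynomial in $n$ and $\log H$, which defines $H_1$. ∎

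*Proof of Theorem 4.1.* Let $s=O(n^2)$ bound the length of the sequence in Lemma 5.6, and put $\xi=(2\kappa(H_1))^{-s-1}$. We process the given proof from the root. At a node with relaxation $Q$, we maintain a system $\Sigma$ of height at most $H_0$ that contains the rows of $P$ and has two properties:

- every solution of $\Sigma$ lies in $Q$;
- the relaxation in the new proof violates each row of $\Sigma$ by at most $\xi$.

At the root, $\Sigma$ is the description of $P$. At a branching node we branch in the same way and append the branching inequality to $\Sigma$.

At a cutting node, the given cut is also a split cut for $\Sigma$. We add the cuts of Lemma 5.6, relaxed as in Lemma 5.2. They are $(\xi/H_1)$-safe, and they imply $f\le(2\kappa(H_1))^s\xi<1$ for each of the final inequalities $f\le0$. Hence $f\le0$ is valid on both sides of the split $f\le0$ or $f\ge1$. We add the $(\xi/H_1)$-safe cut $f\le\xi$ and append $f\le0$ to $\Sigma$. This restores both properties, so the error does not grow from one original cut to the next.

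At a leaf, $\Sigma$ together with $c^\top x\ge\gamma$ is infeasible. It stays infeasible when relaxed by $\xi$, since $\kappa(H_1)\xi<1$. Finally, $\log(H_1/\xi)$ and the encoding lengths of all new cuts are polynomial in $n$ and $\log H$. ∎

## 6 Conclusion and Discussion

The instability that Cheng and Basu found for a fixed cut set persists when the solver may choose all its cuts and disjunctions optimally. On mixed-integer programs, a doubly exponentially small margin can separate solving an instance at the root from making no progress in exponentially many steps. On bounded pure integer programs, polynomial precision and a polynomial number of additional split cuts remove the effect.

These results bear on learning in two ways. First, a learned cut generator that repairs its prediction errors by a right-hand side margin is subject to Theorem 3.1, however it is trained. Second, a reward that counts only nodes and cuts can understate the work exponentially. On the instances of Corollary 3.3(1) the best count is linear, yet every solver that produces a proof and writes its cuts in binary takes exponential time.

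The lower bounds are worst case, and their constants are large. They do not cover reformulation or presolve steps outside Definition 2.1. Theorem 3.2 also does not cover succinct number formats, such as floating point with an unbounded exponent, when no margin is added. Whether a similar separation holds for those formats remains open. It would also be useful to know whether polynomial precision suffices when the number of continuous variables is fixed, or when their constraint matrix is totally unimodular.
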